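# GLOBAL CONVERGENCE IN ITERATIVE DESIGN AND THE DISTANCE TO A EUCLIDEAN NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative design algorithm of Spillers and Al-Banna is Newton's method for the square of an objective function under linear constraints. Let the objective be a norm on $\mathbb R^n$ whose square has a continuous, positive definite Hessian away from the origin. It is shown that if the algorithm converges for all constraints and all starting points, then the norm is within a factor $C_\varepsilon n^{1/6+\varepsilon}$ of a Euclidean norm, for every $\varepsilon>0$. If it never increases the objective, the factor is $Cn^{1/6}$. The exponent $1/6$ is best possible in both cases.

**Introduction.** Spillers and Al-Banna [1] minimize a convex, homogeneous weight function $t$, subject to equilibrium, by repeated analysis and redesign. They obtain global monotone behavior when the Hessian of $t^2$ is constant, that is, when $t$ is a Euclidean norm. For other weight functions they offer a local result and a conjecture. This paper asks how far $t$ can depart from the Euclidean case before global behavior is lost.

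By polarity, the conjecture of [1] says that each centered ellipsoid osculating the unit sphere of $t$ lies in the unit ball. The same inequality was later conjectured by Matsumoto in Finsler geometry, and it is false [2, 3]. It is therefore of no help with the question.

Sufficient conditions are known for the global convergence of Newton's method with a fixed step. They include order convexity [4], bounds on the variation of the Hessian [5], and the conditions of [6]. Failures have been exhibited for particular convex functions, even with a line search [7], and cycles have been used systematically to delimit first-order methods [8]. The results here are necessary conditions. They apply to every smooth norm, and they are unaffected, apart from constants, if the norm is replaced by an equivalent one. They thus show what no smoothing of the objective can achieve. To the writer's knowledge, conditions of this kind have not been given before.

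The proof has two main parts. The first shows that either convergence or monotonicity forces a Hölder condition on the gradient of $t$, with a constant independent of the dimension. The second produces, for each $q>2$, a nonconvergent iteration for every smooth norm close to the $\ell_q$ norm in a suitable dimension. No closeness of the Hessians is needed. The theory of type and cotype then gives the theorem.

**Iterative design.** A norm $t$ on $\mathbb R^n$ will be called *admissible* if $\psi=t^2/2$ is of class $C^2$ away from the origin and its Hessian $g_x$ is positive definite at each $x\ne0$. By homogeneity,

$$g_x=\nabla t(x)\otimes\nabla t(x)+t(x)\nabla^2t(x),\qquad \nabla^2t(x)\,x=0,\qquad g_x(x,h)=t(x)\,\nabla t(x)\cdot h. \tag{1}$$

The design problem is to minimize $t$ on an affine subspace $L=\{x:N^Tx=P\}$ with $P\ne0$. Fix a step length $0<\omega\le1$. For $x\in L$ let $h$ be the vector parallel to $L$ such that $g_x(x+h,h')=0$ for every $h'$ parallel to $L$, and put

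$$Tx=x+\omega h. \tag{2}$$

This is the damped Newton step for $\psi$ on $L$. For $\omega=1$ it is Eq. (9) of [1]. The map $T$ is continuous, and its only fixed point is the minimizer.

An admissible norm is called

- *monotone* if $t(Tx)\le t(x)$ for every $L$ and every $x\in L$;
- *convergent* if $T^kx$ tends to the minimizer for every $L$ and every $x\in L$.

Both properties depend on $\omega$, and both pass to subspaces.

Let $d(t)$ be the Banach–Mazur distance to Euclidean space: the least $D$ for which some Euclidean norm satisfies $|x|\le t(x)\le D|x|$. Always $d(t)\le\sqrt n$. Throughout,

$$p=1+\frac\omega2,\qquad \alpha=\frac1p-\frac12 . \tag{3}$$

For the undamped algorithm, $p=3/2$ and $\alpha=1/6$.

**Necessary conditions.** The theorem rests on five lemmas, given first. Some standard facts are also needed. Let $\mathbf E$ denote the mean over all choices of signs, and let $\tau_k(t)$, $\gamma_k(t)$ be the least constants such that, for any $k$ vectors,

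$$\mathbf E\,t\Big(\sum\pm x_i\Big)^2\le\tau_k^2\sum t(x_i)^2,\qquad \sum t(x_i)^2\le\gamma_k^2\,\mathbf E\,t\Big(\sum\pm x_i\Big)^2 .$$

The constants $\gamma_k$ are nondecreasing in $k$, with $\gamma_k\le\sqrt k$ and $\gamma_{kl}\le\gamma_k\gamma_l$.

(A) There is an absolute constant $C$ such that $d(t)\le C\tau_n(t)\gamma_n(t)$ for every norm on $\mathbb R^n$. This is Kwapień's theorem [9] together with Tomczak-Jaegermann's reduction to $n$ vectors [10].

(B) Let $X$ be an infinite-dimensional Banach space, and let $q(X)\in[2,\infty]$ be the infimum of the $q$ for which $X$ has cotype $q$. Then, for all $M$ and $\zeta>0$, $X$ contains a subspace $(1+\zeta)$-isomorphic to $\ell_{q(X)}^M$. This is the Maurey–Pisier theorem [11], which uses [12].

(C) If differentiable convex functions converge pointwise on $\mathbb R^n$ to a differentiable function, then the functions and their gradients converge uniformly on compact sets [13, Theorems 10.8 and 25.7].

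For linearly independent $x,y$ put

$$Q(x,y)=g_x(y-x,y-x)+\omega\,g_x(x,y-x). \tag{4}$$

Let $L$ be the line through $x$ and $y$. Then $Q(x,y)=0$ exactly when $Tx=y$, and $Q(x,y)<0$ exactly when $y$ lies strictly between $x$ and $Tx$.

LEMMA 1. (No mutual overshoot.) *If $t$ is monotone or convergent, then $Q(x,y)$ and $Q(y,x)$ are never both negative.*

*Proof.* Suppose both are negative. If $t$ is monotone, strict convexity of $\psi$ on the line gives both $t(y)<t(x)$ and $t(x)<t(y)$, which is impossible.

For the convergent case, use the familiar intermediate value argument for maps of an interval. Parametrize the line so that $x=0$ and $y=1$. Then $T(0)>1$, $T(1)<0$, and the minimizer $s_*$ lies in $(0,1)$. Choose $s_1\in(0,s_*)$ with $T(s_1)=1$, so that $T^2(s_1)<s_1$. Near $s_*$,

$$T(s)-s_*=(1-\omega+o(1))(s-s_*),$$

so $T^2(s)>s$ for $s$ slightly less than $s_*$. Hence $T^2$ has a fixed point in $(s_1,s_*)$, and $t$ is not convergent. ∎

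LEMMA 2. (Smoothness.) *If $t$ is monotone or convergent, then*

$$t(x+h)\le t(x)+\nabla t(x)\cdot h+44\,t(x)^{1-p}\,t(h)^p\qquad(x\neq0). \tag{5}$$

*Consequently, for any finite family of vectors,*

$$\mathbf E\,t\Big(\sum\pm x_i\Big)^p\le67\sum t(x_i)^p , \tag{6}$$

*and $\tau_k(t)\le Ck^\alpha$ with $C$ absolute.*

*Proof.* Let $t(z)=t(v)=1$ and $\nabla t(z)\cdot v=0$, and put $f(s)=t(z+sv)$. Then $1\le f(s)\le1+|s|$, $|f'|\le1$, $f'(0)=0$ and $f''>0$. The plan is to derive a differential inequality for

$$U(r)=f'(r)-f'(-r).$$

Fix $0<r\le1/8$ and write

$$x_\pm=z\pm rv,\qquad \beta_\pm=\frac{2r|f'(\pm r)|}{f(\pm r)}\in(0,2r],\qquad A_\pm=\frac{4r^2f''(\pm r)}{(1-2r)^2}.$$

Since $x_\mp=x_\pm\mp2rv$, Eq. (1) gives

$$\nabla t(x_\pm)\cdot x_\mp=(1-\beta_\pm)f(\pm r),\qquad \nabla^2t(x_\pm)(x_\mp,x_\mp)=4r^2f''(\pm r).$$

For $1-\beta_-<\lambda<(1-\beta_+)^{-1}$ the numbers

$$\delta_+=1-\lambda(1-\beta_+),\qquad\delta_-=1-\lambda^{-1}(1-\beta_-)$$

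are positive, and $\lambda^{\pm1}\le(1-2r)^{-1}$. Substitution in Eq. (4) yields

$$\frac{Q(x_\pm,\lambda^{\pm1}x_\mp)}{f(\pm r)^2}=\delta_\pm^2-\omega\delta_\pm+\frac{4r^2\lambda^{\pm2}f''(\pm r)}{f(\pm r)}\le A_\pm-\delta_\pm(\omega-\delta_\pm). \tag{7}$$

The quantity

$$D=1-(1-\beta_+)(1-\beta_-)=1-(1-\delta_+)(1-\delta_-)$$

satisfies $\delta_\pm\le D\le4r$ and

$$\delta_++\delta_-\ge D\ge(1-r)(\beta_++\beta_-)\ge2r(1-2r)U(r).$$

As $\lambda$ crosses its interval, $\delta_+/\delta_-$ takes every positive value. Choose $\lambda$ so that $\delta_+/\delta_-=A_+/A_-$.

Now $Q(\lambda x_-,x_+)=\lambda^2Q(x_-,\lambda^{-1}x_+)$. By Lemma 1, therefore, one of the two expressions (7) is nonnegative. Thus $A_\pm/\delta_\pm\ge\omega-4r$ for one sign, and hence for both. If $\omega>4r$, addition gives

$$2rU'(r)\ge(\omega-4r)(1-2r)^3U(r)\ge(\omega-10r)U(r).$$

If $\omega\le4r$, the inequality between the outer terms is trivial. Integrating from $r$ to $1/8$ and using $U\le2$,

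$$U(r)\le2e^{5/8}(8r)^{\omega/2}\le11\,r^{\omega/2}.$$

The final bound also holds for $r\ge1/8$, since $U\le2$. It follows that

$$t(z+sv)\le1+11|s|^p\qquad\text{for all }s. \tag{8}$$

To prove (5), take $t(x)=1$ and write $h=\mu x+h'$ with $\mu=\nabla t(x)\cdot h$. Then $|\mu|\le t(h)$, $t(h')\le2t(h)$ and $\nabla t(x)\cdot h'=0$. If $t(h)\le1/2$, Eq. (8) gives

$$t(x+h)\le1+\mu+11(1+\mu)^{1-p}t(h')^p\le1+\mu+44\,t(h)^p .$$

If $t(h)>1/2$, then $t(x+h)-1-\mu\le2t(h)\le4t(h)^p$. This proves (5).

Next,

$$t(x+h)^p+t(x-h)^p\le2t(x)^p+134\,t(h)^p. \tag{9}$$

For $t(h)\ge t(x)$ this follows from the triangle inequality. For $t(h)<t(x)=1$, put $a_\pm=t(x\pm h)-1$. Then $|a_\pm|\le t(h)$, and $a_++a_-\le88\,t(h)^p$ by (5). Eq. (9) follows from $(1+a)^p\le1+pa+a^2$ and $p\le3/2$.

Induction on the number of vectors turns (9) into (6). The bound on $\tau_k$ follows from (6) by the inequalities of Kahane and Hölder. ∎

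LEMMA 3. (Curvature.) *If $t$ is monotone, then $g_x(z,z)\ge(\omega/2)^2t(z)^2$ for all $x\ne0$ and all $z$. Consequently $\gamma_k(t)\le2/\omega$.*

*Proof.* Normalize so that $t(x)=1$ and $g_x(z,z)=1$. The case $z=\pm x$ is clear. Otherwise the points

$$y_\pm=(1-\omega/2)x\pm(\omega/2)z$$

satisfy $Q(x,y_\pm)=0$. Each is the successor of $x$ on some line, so $t(y_\pm)\le1$. Hence $\omega t(z)=t(y_+-y_-)\le2$.

Integrating this Hessian bound along lines gives

$$\tfrac12\big(t(x+h)^2+t(x-h)^2\big)\ge t(x)^2+(\omega/2)^2t(h)^2,$$

and induction gives the bound on $\gamma_k$. ∎

A convergent iteration may increase the weight on its way, so the proof of Lemma 3 is not available for convergent norms. The next two lemmas replace it. They use the function

$$W_f(x,y)=\nabla f(x)\cdot(y-x)+(1+\omega)f(x),$$

whose gradient in $x$ is

$$\nabla_xW_f(x,y)=\nabla^2f(x)(y-x)+\omega\nabla f(x). \tag{10}$$

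Thus the points which the Newton step for $f$ sends to $y$ are the critical points of $W_f(\cdot,y)$. Since $W_f$ contains no second derivatives of $f$, an interior maximum of it survives a small uniform change in a convex $f$.

LEMMA 4. (A cycle of boxes.) *Let $q>2$. There are an integer $m$, a function*

$$f(x)=\sum_l|\ell_l(x)|^q+w\cdot x\qquad(x\in\mathbb R^{2m}), \tag{11}$$

*and compact boxes $V_k$, $k\in\mathbb Z/m$, with the following properties. The $\ell_l$ are finitely many affine functions, which include positive multiples of all the coordinates. The boxes have nonempty interior, and $V_0\cap V_1=\emptyset$. If $x\in V_k$ and $y\in V_{k+1}$, the derivative of $W_f(x,y)$ with respect to a coordinate of $x$ is positive when that coordinate is at the lower end of its interval, and negative when it is at the upper end.*

*Proof.* In the construction each coordinate jumps from near $0$ to near $1$, decays geometrically, and returns to near $0$. The coordinates do so in turn, and small coupling terms time the jumps.

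*The function.* Put

$$\theta=1-\frac{\omega}{q-1}\in(0,1),\qquad [s]=\frac{|s|^q}{q(q-1)},\qquad\varphi(s,s')=|s|^{q-2}(s'-\theta s).$$

For an affine function $\ell$ write $\varphi_\ell=\varphi(\ell(x),\ell(y))$. A term $[\ell]$ in $f$ contributes $\varphi_\ell\nabla\ell$ to Eq. (10).

Denote the coordinates by $u_i,v_i$, $i\in\mathbb Z/m$. With $B=8/(1-\theta)$, define

$$a_i=Bv_i+1-u_{i-1},\qquad b_i=Bv_i+\theta u_{i-1}-u_{i-2},\qquad c_i=1+u_i-2v_i ,$$

$$f=\sum_i\big([u_i]+[v_i]\big)+\eta\sum_i\Big([a_i]+\theta^{-1}[b_i]+3[c_i]+\frac{(2\theta-1)u_i-(1+6\theta)v_i}{\omega}\Big).$$

The number $\eta>0$ is specified below. This $f$ has the form (11). For each coordinate $\xi$,

$$\partial W_f/\partial\xi=\varphi_\xi+\eta\,\rho(\xi), \tag{12}$$

where

$$\begin{aligned}
\rho(u_i)&=-\varphi_{a_{i+1}}+\varphi_{b_{i+1}}-\theta^{-1}\varphi_{b_{i+2}}+3\varphi_{c_i}+2\theta-1,\\
\rho(v_i)&=B\varphi_{a_i}+B\theta^{-1}\varphi_{b_i}-6\varphi_{c_i}-1-6\theta .
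\end{aligned} \tag{13}$$

*The boxes.* Let $e_0=0$, and let $e_{j+1}>e_j/\theta$ be the solution of $\varphi(e_{j+1},e_j)=-1$. Then $e_j\to\infty$ and $e_j/e_{j+1}=\theta-e_{j+1}^{1-q}\to\theta$. Fix $\kappa$ with $1<\kappa<(q-1)/(q-2)$, and set

$$\lambda=1/e_{m-1},\qquad\eta=\lambda^{q-1},\qquad\sigma=\lambda^\kappa,\qquad s_j=\lambda e_{m-1-j}\quad(0\le j\le m-1).$$

Then $s_0=1$, $s_{m-1}=0$ and $s_j\le\theta^j$, and by homogeneity

$$\varphi(s_j,s_{j+1})=-\eta\qquad(0\le j\le m-2). \tag{14}$$

As $m\to\infty$,

$$\eta,\sigma\to0,\qquad s_j\to\theta^j\ \ (j\text{ fixed}),\qquad\lambda^{q-2}\sigma=o(\eta),\qquad\eta=o(\sigma^{q-2}). \tag{15}$$

In the box $V_k$, say that $u_i$ and $v_i$ have *age* $j$, where $j\equiv k-i \pmod m$ and $0\le j\le m-1$. A coordinate of age $m-1$ ranges over $[-\sigma,0]$. A coordinate of age $j\le m-2$ ranges over

$$[(1-\delta_j)s_j,\ (1+\delta_j)s_j],\qquad\delta_j=(1+2^{-j})\delta .$$

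Here $\delta=\delta_u$ for the $u_i$ and $\delta=\delta_v$ for the $v_i$, with tolerances $0<\delta_u\le\delta_v\le1/4$ to be chosen.

The coordinate $u_1$ is at most $0$ on $V_0$ and at least $1/2$ on $V_1$, so these boxes are disjoint. All coordinates lie in $[-1,2]$, so $\rho$ is bounded independently of $m$.

*The coupling terms.* Let $x\in V_k$ and $y\in V_{k+1}$, and let $j$ be the age of $u_i,v_i$ in $x$. The following values are used:

$$\varphi(1,1)=1-\theta,\qquad\varphi(1,0)=-\theta,\qquad\varphi(-1,0)=\theta,\qquad\varphi(0,\cdot)=0.$$

The last of these, and the continuity of $\varphi$, hold because $q>2$.

(i) Let $j=m-1$. Up to errors $O(\delta_v)+o(1)$ as $m\to\infty$, one has

$$a_i(x)=b_i(x)=b_{i+2}(x)=0,$$

while $a_{i+1}$, $b_{i+1}$, $c_i$ pass from $1,-1,1$ at $x$ to $0,0,0$ at $y$. At these values Eq. (13) gives $\rho(u_i)=\theta-1$ and $\rho(v_i)=-1$. Fix $\delta_v$ so small that both are negative throughout the boxes for all large $m$.

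(ii) Let $j=m-2$ and consider $v_i$. The only coordinates in $\rho(v_i)$ which do not tend to zero are $u_{i-1}$ at $y$ and $u_{i-2}$ at $x$ and $y$. The errors are therefore $O(\delta_u)+o(1)$. Up to these errors, $a_i,b_i,c_i$ pass from $1,-1,1$ to $0,0,1$, which gives

$$\rho(v_i)=-B\theta+B-6(1-\theta)-1-6\theta=1.$$

Fix $\delta_u\le\delta_v$ so small that $|\rho(v_i)-1|\le\delta_v/2$ for all large $m$.

(iii) Let $J\ge2$. Consider $u_i$ with $J\le j\le m-2$, or $v_i$ with $J\le j\le m-3$. In the corresponding line of (13), every coordinate entering an $a$ or a $c$ has age at least $J-2$ at both $x$ and $y$. Every coordinate entering a $b$ has age at least $J-2$ at $x$. Such coordinates are at most $2\theta^{J-2}+\sigma$ in absolute value. For large $J$ and $m$, then, each $\varphi_a$ and $\varphi_c$ is close to $1-\theta$ and each $\varphi_b$ is close to $0$. At these values both lines of (13) equal $1$.

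By (ii) and (iii), $J$ can be fixed so that for all large $m$

$$|\rho(\xi)-1|\le\delta/2\qquad\text{for every coordinate $\xi$ of age }J\le j\le m-2, \tag{16}$$

where $\delta$ is the tolerance of $\xi$.

*The signs.* Let $\xi$ have age $j\le m-3$, and put

$$\epsilon_j=\big((1-\delta_j)s_j\big)^{q-2}(\delta_j-\delta_{j+1})s_{j+1}>0 .$$

The function $\varphi$ is homogeneous of degree $q-1$ and is affine and nondecreasing in its second argument. Hence Eq. (14) gives

$$\varphi_\xi\le-(1+\delta)\eta-\epsilon_j\ \text{ at the upper end},\qquad\varphi_\xi\ge-(1-\delta)\eta+\epsilon_j\ \text{ at the lower end}.$$

For $j\ge J$, Eqs. (12) and (16) give the required signs. For each of the finitely many $j<J$, $\epsilon_j$ has a positive limit as $m\to\infty$ while $\eta\to0$, so the signs are again correct.

Let $j=m-2$. The value of $\xi$ at $y$ lies in $[-\sigma,0]$. At the upper end $\varphi_\xi\le-(1+\delta)\eta$, and at the lower end

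$$\varphi_\xi\ge-(1-\delta)\eta-(\lambda e_1)^{q-2}\sigma .$$

Eqs. (15) and (16) give the signs.

Finally let $j=m-1$. At the upper end $\varphi_\xi=0$, and $\rho(\xi)<0$ by (i). At the lower end $\varphi_\xi\ge\sigma^{q-2}/2$, which dominates $\eta\rho(\xi)$ by (15). Any sufficiently large $m$ therefore works. ∎

LEMMA 5. (Failure near $\ell_q$.) *For each $q>2$ there are $M$ and $\zeta>0$, depending on $q$ and $\omega$, such that no admissible norm on $\mathbb R^M$ with $\|x\|_q\le t(x)\le(1+\zeta)\|x\|_q$ is convergent.*

*Proof.* Take $f$ and the $V_k$ from Lemma 4, and let $M-1$ be the number of the $\ell_l$. For $r>0$ the affine map

$$E_r(x)=\big(1+r^q\,w\cdot x/q,\ r\ell_1(x),\ \dots,\ r\ell_{M-1}(x)\big)$$

is injective, and its image misses the origin. Uniformly on compact sets, as $r\to0$,

$$\|E_r(x)\|_q^2=1+(2/q)\,r^qf(x)+O(r^{2q}).$$

Suppose there were convergent norms $t_\nu$ with $\|\cdot\|_q\le t_\nu\le(1+1/\nu)\|\cdot\|_q$ for $\nu=1,2,\dots$. With $r=\nu^{-1/(2q)}$, the convex functions

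$$f_\nu(x)=\tfrac12\,q\,r^{-q}\big(t_\nu(E_rx)^2-1\big)$$

tend to $f$. By (C), $W_{f_\nu}\to W_f$ uniformly on compact sets. In the coordinates $x$, the iteration (2) for $t_\nu$ on the image of $E_r$ is

$$Tx=x-\omega\,\nabla^2f_\nu(x)^{-1}\nabla f_\nu(x).$$

By Lemma 4, for each $y\in V_{k+1}$,

$$\max_{V_k}W_f(\cdot,y)>\max_{\partial V_k}W_f(\cdot,y).$$

Both sides are continuous in $y$, so the difference has a positive lower bound. For large $\nu$ the same inequality therefore holds for $W_{f_\nu}$, for all $k$ and all $y\in V_{k+1}$. An interior maximum point $x$ satisfies $Tx=y$ by Eq. (10). Hence

$$T(V_k)\supset V_{k+1}\qquad\text{for every }k.$$

The sets $\{x: T^kx\in V_k\text{ for }0\le k\le K\}$ are thus nonempty, compact, and decreasing in $K$. The orbit of a point in their intersection visits the disjoint compact sets $V_0$ and $V_1$ infinitely often. This contradicts the convergence of $t_\nu$. ∎

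THEOREM. *Let $0<\omega\le1$, let $\alpha$ be given by (3), and let $t$ be an admissible norm on $\mathbb R^n$.*

1) *If $t$ is monotone, then $d(t)\le C\omega^{-1}n^{\alpha}$, with $C$ absolute.*

2) *If $t$ is convergent, then for every $\varepsilon>0$,*
$$\gamma_n(t)\le C(\omega,\varepsilon)\,n^\varepsilon\qquad\text{and}\qquad d(t)\le C(\omega,\varepsilon)\,n^{\alpha+\varepsilon}.$$

3) *For every $n$ there are admissible norms, both monotone and convergent, arbitrarily close to the $\ell_p$ norm. For these norms $d(t)$ is arbitrarily close to $n^\alpha$.*

*Proof.* 1) Combine (A) with Lemmas 2 and 3.

2) Fix $0<\varepsilon<1/2$. Let $\Gamma_k$ be the supremum of $\gamma_k(t)$ over all convergent norms in all dimensions. It is claimed that $\Gamma_k\le k^\varepsilon$ for some $k\ge2$.

Suppose not. Choose convergent norms $t_j$ with $\gamma_{k_j}(t_j)>k_j^\varepsilon$, where $k_j=2^{j!}$. If $k=2^r$ and $r\le j$, then $k_j$ is a power of $k$, so submultiplicativity gives $\gamma_k(t_j)>k^\varepsilon$. An ultraproduct $X$ of these spaces along a free ultrafilter therefore has $\gamma_k(X)\ge k^\varepsilon$ whenever $k$ is a power of $2$.

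In particular $X$ is infinite-dimensional. Cotype $q$ implies $\gamma_k=O(k^{1/2-1/q})$, so $q(X)>2$. By (B), there is a finite $q>2$ such that $X$ contains almost isometric copies of $\ell_q^M$ for every $M$. (If $q(X)=\infty$, use the fact that every finite-dimensional space embeds almost isometrically in some $\ell_\infty^{M'}$.)

A finite-dimensional subspace of an ultraproduct embeds almost isometrically in one of its factors. Restricting a suitable $t_j$ to such a copy of $\ell_q^M$ gives a convergent admissible norm as close as desired to $\|\cdot\|_q$ on $\mathbb R^M$. This contradicts Lemma 5 and proves the claim.

With $k$ as in the claim, choose $r$ so that $n\le k^r<kn$. Then

$$\gamma_n(t)\le\Gamma_k^{\,r}\le k^\varepsilon n^\varepsilon .$$

The bound on $d(t)$ follows from (A) and Lemma 2.

3) For $\zeta>0$ define Euclidean norms by $|x|_i^2=x_i^2+\zeta\|x\|_2^2$, and put $t(x)^p=\sum_i|x|_i^p$. This norm is smooth away from the origin and tends to $\|\cdot\|_p$ as $\zeta\to0$. If $t(x)=1$, differentiation and Hölder's inequality give

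$$\frac1p\nabla^2(t^p)(x)(z,z)\ge(p-1)\sum_i|x|_i^{p-2}|z|_i^2\ge(p-1)\,t(z)^2 .$$

This is the type of estimate which underlies the sharp uniform convexity of $L_p$; see [14]. By Eq. (1) it reads

$$g_x(z,z)\ge(p-1)\,t(z)^2+(2-p)\big(\nabla t(x)\cdot z\big)^2, \tag{17}$$

so $t$ is admissible.

Let $y=Tx$ and $\mu=\nabla t(x)\cdot(y-x)$. Eq. (2) gives $g_x(y-x,y-x)=-\omega\mu$. Hence $\mu<0$ unless $x$ is the minimizer, and

$$g_x(y,y)=1+(2-\omega)\mu=1+2(2-p)\mu .$$

Taking $z=y$ in (17),

$$(p-1)\,t(y)^2\le1+2(2-p)\mu-(2-p)(1+\mu)^2=(p-1)-(2-p)\mu^2 .$$

The weight therefore decreases strictly except at the minimizer. Since $T$ is continuous and the level sets are compact, every limit point of an orbit is the minimizer. Thus $t$ is monotone and convergent. Finally, $d(\|\cdot\|_p)=n^{1/p-1/2}=n^\alpha$. ∎

**Some practical considerations.** The truss weight $\|x\|_1$ is not admissible, and one might hope to replace it by a nearby smooth norm for which the iteration is safe. Suppose that $t$ is monotone or convergent and that $\|x\|_1\le t(x)\le D\|x\|_1$. Applied to the coordinate vectors, Eq. (6) gives

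$$D\ge\tfrac1{67}\,n^{1-1/p}.$$

Suitable multiples of the norms in part 3) attain this order. For the undamped algorithm, the least possible distortion of the truss weight is therefore of exact order $n^{1/3}$.

In the same way, part 2) shows that a convergent norm can approximate $\|\cdot\|_q$, $2<q\le\infty$, only within a factor of at least $c(\omega,\varepsilon)\,n^{1/2-1/q-\varepsilon}$. Up to the factor $n^\varepsilon$, no such norm does better than the Euclidean one. A shorter fixed step reduces the distortion needed for the truss, but it leaves this exponent unchanged.

The results concern symmetric weight functions, a fixed step, and the scheme in which the whole objective is squared. The memberwise variant mentioned at the end of [1] is a different iteration. Convergence has been required from every starting point; the orbits found in Lemmas 1 and 5 may be unstable, and nothing is claimed under the weaker hypothesis of convergence from almost every start. Whether the $\varepsilon$ in part 2) can be removed is left open.
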